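\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathrm{E}}

\title{\bf Double Descent for the Response Envelope\\ via a Lower Tail Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kwon and Zou determined the almost sure limiting prediction risks of the response envelope and the enhanced response envelope when the number of predictors is proportional to the sample size. Their proof combines the Marchenko--Pastur law, the Bai--Yin theorem on extreme eigenvalues and the Bai--Miao--Pan theorem on eigenvectors. In this paper, we give a short proof that uses none of these results and keeps the fourth moment assumption, the arbitrary deterministic coefficients and the almost sure convergence. It rests on one lower tail bound for quadratic forms, applied to a matrix $A$ and to $I-A$, and it works directly at zero regularization. The only results quoted are Gaussian concentration and Rosenthal's inequality. The same argument gives the limiting risks for correlated predictors with four moments in place of twelve. We also correct the accompanying finite-sample comparison of the two estimators.
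\end{abstract}

\section{Introduction}

The response envelope of \citet{CLC} estimates a multivariate regression after discarding the directions of the response that carry no information about it. \citet{KZ} added a penalty adapted to this structure and called the result the enhanced response envelope. Their main theorem (Theorem 2 there) gives the limiting prediction risks of both estimators for uncorrelated predictors when $p/n\to\gamma$. The unpenalized risk blows up at $\gamma=1$ and then falls again, which is the double descent phenomenon. The optimally penalized risk stays bounded.

When the envelope subspace is known, these are the risks of ridgeless and ridge regression, studied by \citet{DW} and \citet{HMRT}. For non-Gaussian predictors, the standard derivation has three substantial inputs. The law of \citet{MP} gives the limiting spectrum. The theorem of \citet{BY}, proved by counting graphs, keeps the nonzero eigenvalues away from zero. The theorem of \citet{BMP} handles the direction of the coefficient vector; its proof relies in turn on the largest eigenvalue theorem of \citet{YBK}. Finally, the limits in the sample size and in the penalty have to be interchanged. This is the route of \citet{KZ}. The direct proof in \citet{HMRT} is similar, but uses a theorem of \citet{RM} and more than eight moments. The first input has a short proof \citep{Yaskov}, which does not replace the other two. \citet{CM} give finer, nonasymptotic results by a much longer argument under sub-Gaussian-type assumptions.

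In this paper, we prove the theorem without these inputs. We estimate no extreme eigenvalue, use no complex analysis, and do not let the penalty tend to zero after the sample size tends to infinity. The idea is easiest to see for the ridgeless variance with $p>n$. It is determined by the harmonic mean of the squared distances from each row of the design to the span of the other rows. A harmonic mean lies between the minimum and the arithmetic mean. A lower tail bound controls the minimum. By Pythagoras' theorem, the same bound for the complementary subspaces controls the arithmetic mean. Lower tails are exponentially small even with only four moments, so a union bound suffices. The same estimates handle a positive penalty, and they reduce the bias to a short martingale calculation.

Several ingredients are borrowed. The row deletion identities are classical \citep{Silverstein}. At zero penalty, one of them is the negative second moment identity of \citet{TV}, who also paired it with lower tail bounds for distances. For a positive penalty, the conclusion of our Lemma~\ref{lem:trace}(b) is due to \citet{LP}. Our treatment of the bias follows the division into a martingale and a mean in \citet{BMP}, with a truncation in the manner of \citet{HR}. That lower tails need few moments is the theme of \citet{Oliveira}, and bounding them by a Gaussian average of the characteristic function appears in \citet{Spokoiny}. The closest recent work we know is \citet{LPZ}, on Hotelling's statistic. They control row updates of a null space projection by an exponential bound for $z^TAz$ falling below some fixed multiple of $\tr A$ (their Lemma B.2). Our contribution is a short proof of such a bound with the threshold arbitrarily close to the trace, and the observation that this bound then identifies the limits as well.

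Section~\ref{sec:model} recalls the estimators and specifies the predictor model. Section~\ref{sec:theory} states the results, numbered as in \citet{KZ}, and Section~\ref{sec:disc} discusses the assumptions. All proofs are in the Appendix. The proof of the main theorem is Section~\ref{app:main}, which does not depend on the other two proofs.

\section{Enhanced response envelope}\label{sec:model}

\subsection{Review of the model and the estimators}

\noindent\textit{\textbf{Envelope model }} We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R^r$ with
\[
y=\beta x+\varepsilon,\qquad \beta=\Gamma\eta,\qquad
\varepsilon\sim N(0,\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T).
\]
Here $(\Gamma,\Gamma_0)$ is orthogonal, $\Omega$ and $\Omega_0$ are positive definite, and $x$ is independent of $\varepsilon$ with mean zero and positive definite covariance $\Sigma_x$. As in the theory of \citet{KZ}, the span of $\Gamma$ is known and $r$ is fixed. Write $\tau=\tr\Omega$, and note that $\beta^T\beta=\eta^T\eta$.

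\medskip
\noindent\textit{\textbf{Estimators and risks }} Let $X$ and $Y$ have rows $x_i^T$ and $y_i^T$, and let $S=X^TX/n$. The enhanced envelope estimator is
\[
\hat\beta_\Gamma(\lambda)=n^{-1}\Gamma\Gamma^TY^TX(S+\lambda I)^{-1},\qquad\lambda>0.
\]
The envelope estimator $\hat\beta_\Gamma(0)$ is its limit as $\lambda\downarrow0$. Put
\[
Q=Q(\lambda)=\lambda(S+\lambda I)^{-1},\qquad
V_n(\lambda)=n^{-1}\tr\{\Sigma_xS(S+\lambda I)^{-2}\},
\]
and extend both to $\lambda=0$ by continuity. Thus $0\preceq Q\preceq I$, $Q(0)$ is the projection onto $\ker X$, and $V_n(0)=n^{-1}\tr(\Sigma_xS^+)$, where $S^+$ is the Moore--Penrose inverse. Given $X$, the bias of $\hat\beta_\Gamma(\lambda)$ is $-\beta Q$. The projected errors $\Gamma\Gamma^T\varepsilon_i$ are independent with mean squared length $\tau$. Hence, for $\lambda\ge0$, the prediction risk is
\begin{equation}\label{eq:risk}
R(\lambda)=\E\big[\|\{\hat\beta_\Gamma(\lambda)-\beta\}x_{\rm new}\|^2\mid X\big]
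=\tr(\beta Q\Sigma_xQ\beta^T)+\tau V_n(\lambda).
\end{equation}

\subsection{The predictors}

The limit theorems use the following standard model.

\medskip
\noindent\textbf{Assumption A.} We have $X=Z\Sigma_x^{1/2}$, where the entries of $Z$ are independent copies of a fixed variable $\xi$ with $\E\xi=0$, $\E\xi^2=1$ and $\mu=\E\xi^4<\infty$. Also $\max(\|\Sigma_x\|,\|\Sigma_x^{-1}\|)\le M$ for a constant $M$, and $\gamma_n=p/n\to\gamma\in(0,\infty)$.
\medskip

\citet{KZ} leave it implicit that the entries are independent and identically distributed. This is a hypothesis of the theorems they invoke, and moment conditions alone would not suffice. For example, multiply each row of a standard Gaussian design by an independent factor equal to $0$ or $\sqrt2$ with equal probabilities. The covariance is still $I$, but half of the sample is lost, and for $\gamma<1/2$ the envelope risk tends to $\tau\gamma/(1-2\gamma)$. We assume nothing about the joint law of the designs for different $n$.

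\section{Theory}\label{sec:theory}

\subsection{Reduction in prediction risk}

The finite-sample comparison follows from one derivative.

\begin{theorem}\label{thm:finite}
Suppose that $X\ne0$, and that $S$ is invertible or $\Sigma_x=I$. Then $R(\lambda)<R(0)$ for all sufficiently small $\lambda>0$.
\end{theorem}

Theorem 1 of \citet{KZ} asserts an improvement for some $\lambda>0$ with no condition on $S$ or $\Sigma_x$. Some condition is necessary. Take $n=r=1$, $p=2$, $\Gamma=\Omega=1$ and
\[
X=(1,0),\qquad\beta=(2,2),\qquad
\Sigma_x=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}.
\]
With $t=\lambda/(1+\lambda)$, formula \eqref{eq:risk} gives $R(\lambda)=5+2t+5t^2>R(0)$ for every $\lambda>0$. This is an instance of the phenomenon described by \citet{KLS}. It does not affect the limit theorems.

\subsection{Limiting prediction risk and double descent}

We now state the main theorem of \citet{KZ}.

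\begin{theorem}\label{thm:main}
Let Assumption A hold with $\Sigma_x=I$, and let $\eta=\eta_n$ be deterministic with $\tr(\eta^T\eta)=c^2>0$. Then, almost surely,
\[
R(0)\to
\begin{cases}
\tau\dfrac{\gamma}{1-\gamma},&\gamma<1,\\[2ex]
c^2\Big(1-\dfrac1\gamma\Big)+\dfrac{\tau}{\gamma-1},&\gamma>1.
\end{cases}
\]
For every $\gamma\in(0,\infty)$, almost surely $R(\lambda^*)\to\tau\gamma\,m(-\lambda^*)$, where
\[
\lambda^*=\frac{\tau\gamma}{c^2},\qquad
m(z)=\frac{1-\gamma-z-\sqrt{(1-\gamma-z)^2-4\gamma z}}{2\gamma z}.
\]
\end{theorem}

In our proof, $m$ enters only as the root of a quadratic equation. The pole at $\gamma=1$ comes from a dimension count: for $p>n$, a typical row has squared distance about $p-n$ from the span of the others, so the variance is about $\tau n/(p-n)$.

For correlated predictors, the limits are expressed through the Stieltjes transform $v$ of the almost sure limiting spectral distribution of $XX^T/n$. This distribution exists when the spectral distribution of $\Sigma_x$ converges \citep{Silverstein}. Its existence is needed to state the next result, and we use nothing else about it.

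\begin{theorem}\label{thm:corr}
Let Assumption A hold, and let the spectral distribution of $\Sigma_x$ converge. Let $\eta$ be independent of $X$ with $\E(\eta^T\eta)=(c^2/p)I$, $c>0$, and put $\lambda^*=\tau\gamma/c^2$. Then, almost surely,
\begin{align*}
\E_\eta R(0)&\to\frac{c^2}{\gamma}\lim_{z\downarrow0}\frac1{v(-z)}
+\tau\lim_{z\downarrow0}\Big\{\frac{v'(-z)}{v(-z)^2}-1\Big\},\\
\E_\eta R(\lambda^*)&\to\tau\Big\{\frac1{\lambda^*v(-\lambda^*)}-1\Big\}.
\end{align*}
The first limit is $+\infty$ when $\gamma=1$.
\end{theorem}

\citet{KZ} state this result with twelve moments and deduce it from the work of \citet{DW} and \citet{HMRT}. Here it follows from the variance part of the proof of Theorem~\ref{thm:main}, with no martingale argument.

\section{Discussion}\label{sec:disc}

The variance of the envelope estimator is a sum of reciprocal squared distances, and its limit can be found from those distances without locating the edge of the spectrum. Independence within a row is used for the lower tail bound and for moments of linear forms. That the coordinates share one fixed law matters in Theorem~\ref{thm:main} only for the summability in \eqref{eq:sum}. For independent standardized coordinates with uniformly bounded fourth moments, Lemmas~\ref{lem:tail} and~\ref{lem:trace} are unchanged, and the second moment bound in Lemma~\ref{lem:bias} gives Theorem~\ref{thm:main} in probability. Like the original results, ours concern a known envelope subspace and do not account for the error in estimating it.

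\appendix
\section{Proofs of Theorems}

\subsection{Proof of Theorem 1}

Since $Q(\lambda)=Q(0)+\lambda S^++O(\lambda^2)$, the right derivative of \eqref{eq:risk} at zero is
\[
R'(0)=2\tr\{\beta Q(0)\Sigma_xS^+\beta^T\}-\frac{2\tau}{n}\tr\{\Sigma_x(S^+)^2\}.
\]
Under either hypothesis, $Q(0)\Sigma_xS^+=0$. The last trace is positive because $X\neq0$. So $R'(0)<0$. \qed

\subsection{Proof of Theorem 2}\label{app:main}

We quote two textbook inequalities.

\emph{Gaussian concentration} \citep[Theorem 5.5]{BLM}. If $g$ is a standard Gaussian vector and $F$ is $L$-Lipschitz, then $\E e^{-F(g)}\le e^{-\E F(g)+L^2/2}$.

\emph{Rosenthal's inequality} \citep[Theorem 2.12]{HH}. If $D_i$ are martingale differences for a filtration $(\mathcal F_i)$ and $k\ge2$, then
\[
\E\Big|\sum_iD_i\Big|^k\le C_k\Big[\E\Big\{\sum_i\E(D_i^2\mid\mathcal F_{i-1})\Big\}^{k/2}+\sum_i\E|D_i|^k\Big].
\]
Below, $n$ is sufficiently large and $C$ denotes constants that do not depend on $n$.

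\subsubsection{A lower tail bound}

\begin{lemma}\label{lem:tail}
Let $z\in\mathbb R^p$ have independent coordinates distributed as $\xi$. For each $\epsilon>0$ there is $a=a(\epsilon,\mu)>0$ such that, for all $p$ and all deterministic $0\preceq A\preceq I$,
\[
\Pr(z^TAz\le\tr A-\epsilon p)\le e^{-ap}.
\]
\end{lemma}

\begin{proof}
Put $K=\max(\mu,16/\epsilon)$ and $s=K^{-2}$. Let $\phi$ be the characteristic function of $\xi$, and let $\tilde\xi$ be an independent copy of $\xi$. Since $\E(\xi-\tilde\xi)^4=2\mu+6\le8\mu$,
\[
|\phi(t)|^2=\E\cos\{t(\xi-\tilde\xi)\}\le1-t^2+\mu t^4/3.
\]
Together with $|\phi|\le1$, this gives $|\phi|\le e^{-\psi}$, where $\psi(t)=(t^2/2-Kt^4)_+$. Wherever $\psi>0$, we have $|\psi'(t)|=|t|\,|1-4Kt^2|\le(2K)^{-1/2}$. So the function
\[
F(g)=\sum_{j=1}^p\psi\big(\sqrt s\,(A^{1/2}g)_j\big)
\]
is Lipschitz with $L^2=sp/(2K)$. Let $g$ be standard Gaussian and independent of $z$. As $(A^{1/2}g)_j\sim N(0,A_{jj})$, we have $\E F(g)\ge(s/2)\tr A-3Ks^2p$. Therefore
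\[
\E e^{-sz^TAz/2}=\E e^{\mathrm i\sqrt s\,z^TA^{1/2}g}\le\E e^{-F(g)}
\le\exp\Big(-\frac s2\tr A+\frac{4sp}{K}\Big).
\]
The equality integrates over $g$ first, the next step integrates over $z$ first, and the last is Gaussian concentration. By Markov's inequality, the probability in the lemma is at most $\exp(-s\epsilon p/2+4sp/K)\le e^{-s\epsilon p/4}$.
\end{proof}

\subsubsection{The traces}

Allowing a general $\Sigma_x$ in this step costs nothing and will give Theorem~\ref{thm:corr}. For Theorem~\ref{thm:main}, read $\Sigma_x=I$ and $M=1$.

Call $\lambda$ \emph{admissible} if $\lambda>0$, or if $\lambda=0$ and $\gamma>1$. Fix such a $\lambda$. Define $Q_i$ like $Q$, with $S-x_ix_i^T/n$ in place of $S$, so that $Q_i$ is independent of $x_i$. Put
\[
d_i=\lambda+\frac{x_i^TQ_ix_i}{n},\qquad
\kappa_n=\lambda+\frac{\tr(\Sigma_xQ)}n,\qquad
v_n=\frac1n\tr\Big(\frac{XX^T}n+\lambda I\Big)^{-1}.
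\]
For $\lambda>0$, the Sherman--Morrison formula reads
\begin{equation}\label{eq:SM}
Q_i-Q=\frac{Q_ix_ix_i^TQ_i}{nd_i}.
\end{equation}
It gives $x_i^TQ=\lambda x_i^TQ_i/d_i$. Since $I-Q=SQ/\lambda$, we obtain
\begin{equation}\label{eq:ids}
I-Q=\frac1n\sum_{i=1}^n\frac{x_ix_i^TQ_i}{d_i},\qquad
v_n=\frac1n\sum_{i=1}^n\frac1{d_i}.
\end{equation}
The second identity is the trace of the first: $S$ and $XX^T/n$ have the same nonzero eigenvalues, so
\begin{equation}\label{eq:comp}
p-\tr Q=n(1-\lambda v_n).
\end{equation}
By continuity for fixed $X$, \eqref{eq:SM} holds at $\lambda=0$ if $d_i>0$. If all $d_i>0$, then \eqref{eq:ids} holds there too, and $XX^T$ is invertible because $v_n$ has a finite limit.

For $\lambda>0$, the matrix $Q_i-Q$ has rank at most one and lies between $0$ and $I$. Hence, by continuity also at $\lambda=0$,
\begin{equation}\label{eq:rank}
0\preceq Q_i-Q\preceq I,\qquad 0\le\tr\{\Sigma_x(Q_i-Q)\}\le M.
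\end{equation}
Finally, $\tr Q\ge(p-n)_+$. By admissibility, there is a constant $\delta\in(0,1]$ such that $\kappa_n\ge2\delta$ for every $X$.

\begin{lemma}\label{lem:trace}
Let Assumption A hold and let $\lambda$ be admissible.
\begin{enumerate}
\item[(a)] For some $a>0$, $\Pr(d_i<\delta\mid x_j,\,j\ne i)\le e^{-ap}$. Also $d_1-\kappa_n\to0$ in probability.
\item[(b)] Almost surely, $XX^T/n+\lambda I$ is eventually invertible and $1/v_n-\kappa_n\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z_i^T$ be the rows of $Z$, and let $A_i=\Sigma_x^{1/2}Q_i\Sigma_x^{1/2}/M$. Then $0\preceq A_i\preceq I$, and by \eqref{eq:rank}
\[
d_i-\kappa_n=\frac Mn\big(z_i^TA_iz_i-\tr A_i+\theta_i\big),\qquad0\le\theta_i\le1.
\]
Lemma~\ref{lem:tail} with $\epsilon=\delta/(2\gamma M)$, applied conditionally on the other rows, gives the first claim.

Now fix any $\epsilon>0$ and apply Lemma~\ref{lem:tail} to both $A_i$ and $I-A_i$. Outside an event of probability at most $2ne^{-a(\epsilon,\mu)p}$,
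\begin{equation}\label{eq:sandwich}
-\epsilon p\le z_i^TA_iz_i-\tr A_i\le\epsilon p+(\|z_i\|^2-p)\qquad\text{for all }i.
\end{equation}
The variables $(\|z_i\|^2-p)/n$ are independent and centered, with variance $O(1/n)$. Taking $i=1$ completes (a). Their average has variance $O(1/n^2)$, so it tends to zero almost surely. By the Borel--Cantelli lemma, \eqref{eq:sandwich} holds eventually. As $\epsilon$ is arbitrary, almost surely
\[
\kappa_n-o(1)\le\min_id_i\le\frac1n\sum_id_i\le\kappa_n+o(1).
\]
In particular, all $d_i$ are eventually positive. By \eqref{eq:ids}, $1/v_n$ is their harmonic mean, which lies between the two middle terms.
\end{proof}

For the rest of Section~\ref{app:main}, let $\Sigma_x=I$ and $q_n=p^{-1}\tr Q\in[0,1]$, so that $\kappa_n=\lambda+\gamma_nq_n$. If $\lambda>0$, Lemma~\ref{lem:trace}(b) and \eqref{eq:comp} give
\[
\{1-\gamma_n(1-q_n)\}(\lambda+\gamma_nq_n)=\lambda v_n\kappa_n\to\lambda .
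\]
Every limit point $q$ of $q_n$ therefore solves
\begin{equation}\label{eq:quad}
q=(1-q)(\lambda+\gamma q).
\end{equation}
The only nonnegative root is
\[
q(\lambda)=\frac{\gamma-1-\lambda+\sqrt{(1-\gamma+\lambda)^2+4\gamma\lambda}}{2\gamma},
\]
which equals $\lambda m(-\lambda)$. If $\lambda=0$ and $\gamma>1$, then $X$ eventually has rank $n$, so $q_n=1-n/p\to1-1/\gamma=q(0)$. This value also solves \eqref{eq:quad}. Thus, for each admissible $\lambda$, almost surely
\begin{equation}\label{eq:limits}
q_n\to q(\lambda),\qquad\kappa_n\to\kappa:=\lambda+\gamma q(\lambda),\qquad v_n\to1/\kappa .
\end{equation}

\subsubsection{The bias}

\begin{lemma}\label{lem:bias}
For admissible $\lambda$ and deterministic unit vectors $b=b_n\in\mathbb R^p$, we have $b^TQb\to q(\lambda)$ almost surely.
\end{lemma}

\begin{proof}
Put $f=b^TQb$, $\Delta_i=b^T(Q_i-Q)b\in[0,1]$ and $W_i=x_i^TQ_ib$. By \eqref{eq:SM},
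\begin{equation}\label{eq:Delta}
\Delta_i\le\delta^{-1}\min(1,W_i^2/n)+1\{d_i<\delta\}.
\end{equation}
Given the other rows, $W_i=w^Tx_i$ for a fixed $w$ with $\|w\|\le1$. Expanding the fourth power gives $\E(w^Tx_i)^4\le3+\mu$. With Lemma~\ref{lem:trace}(a), this yields
\begin{equation}\label{eq:second}
\E(\Delta_i^2\mid x_j,\,j\ne i)\le Cn^{-2}.
\end{equation}

\emph{The mean.} Let $G=\{\min_id_i\ge\delta\}$, so that $\Pr(G)\to1$, and let $U=(b^Tx_1)W_1$. By \eqref{eq:ids} and exchangeability of the rows,
\[
\E\{(1-f)1_G\}=\E(U\,1_G/d_1).
\]
The factor $1_G/d_1$, taken to be zero off $G$, is bounded by $1/\delta$. It tends to $1/\kappa$ in probability by Lemma~\ref{lem:trace}(a) and \eqref{eq:limits}, and hence in $L^2$. Moreover, $\E U^2\le3+\mu$ by the Cauchy--Schwarz inequality, and $\E U=\E\,b^TQ_1b=\E f+O(1/n)$ by \eqref{eq:second}. Thus $1-\E f=\E f/\kappa+o(1)$. By \eqref{eq:quad}, $\E f\to\kappa/(1+\kappa)=q(\lambda)$.

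\emph{The fluctuation.} Let $\E_i$ denote expectation given $x_1,\dots,x_i$. Since $Q_i$ does not involve $x_i$,
\[
f-\E f=\sum_iD_i,\qquad D_i=(\E_i-\E_{i-1})f=-(\E_i-\E_{i-1})\Delta_i .
\]
Jensen's inequality gives $\E_{i-1}D_i^2\le\E_{i-1}\Delta_i^2\le Cn^{-2}$ and $\E|D_i|^3\le8\E\Delta_1^3$. By Rosenthal's inequality,
\[
\E|f-\E f|^3\le C\big(n^{-3/2}+n\E\Delta_1^3\big).
\]
It remains to show that the right side is summable in $n$, for then $f-\E f\to0$ almost surely.

Split each coordinate $\xi$ of $x_1$ into $\xi1\{\xi^2\le n\}$ and $\xi1\{\xi^2>n\}$, and center both parts. This splits $W_1$ as $W'+W''$, and
\[
\min(1,W_1^2/n)^3\le64\,(W')^6/n^3+4\,(W'')^2/n .
\]
Given the other rows, $W'$ and $W''$ are each sums of independent centered terms. So $\E(W'')^2\le\E[\xi^21\{\xi^2>n\}]$, and Rosenthal's inequality gives $\E(W')^6\le C(1+\E[\xi^61\{\xi^2\le n\}])$. By \eqref{eq:Delta},
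\[
n\E\Delta_1^3\le C\big\{n^{-2}+\E\min(\xi^6/n^2,\xi^2)\big\}.
\]
This is summable, because
\begin{equation}\label{eq:sum}
\sum_{n\ge1}\E\min(\xi^6/n^2,\xi^2)\le\E\int_0^\infty\min(\xi^6/t^2,\xi^2)\,dt=2\mu .
\end{equation}
\end{proof}

The matrix $\beta$ has a fixed number of rows, whose squared lengths sum to $c^2$. Applying Lemma~\ref{lem:bias} to their directions shows that, for each admissible $\lambda$, almost surely
\begin{equation}\label{eq:bias}
\tr(\beta Q\beta^T)\to c^2q(\lambda).
\end{equation}

\subsubsection{The envelope estimator when $\gamma>1$}

Take $\lambda=0$. Then $Q^2=Q$, and eventually $V_n(0)=\tr(XX^T)^{-1}=v_n$. By \eqref{eq:limits},
\begin{equation}\label{eq:inverse}
\tr(XX^T)^{-1}\to\frac1{\gamma-1}.
\end{equation}
Now \eqref{eq:risk} and \eqref{eq:bias} give $R(0)\to c^2(1-1/\gamma)+\tau/(\gamma-1)$.

\subsubsection{The envelope estimator when $\gamma<1$}

Apply Lemma~\ref{lem:trace}(b) and \eqref{eq:inverse} to $X^T$, whose aspect ratio tends to $1/\gamma>1$. Both of its dimensions are of order $n$, so the probability bounds remain summable in $n$. Almost surely, $X^TX$ is eventually invertible. Then $Q(0)=0$ and
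\[
R(0)=\tau\tr(X^TX)^{-1}\to\frac{\tau}{1/\gamma-1}=\frac{\tau\gamma}{1-\gamma}.
\]

\subsubsection{The enhanced envelope estimator}

For $\lambda>0$, let
\[
h_n(\lambda)=\tr\{\beta(S+\lambda I)^{-1}\beta^T\}-\frac{c^2}p\tr(S+\lambda I)^{-1}.
\]
By \eqref{eq:limits} and \eqref{eq:bias}, almost surely $h_n\to0$ at $\lambda^*$ and at $\lambda^*+1/k$ for every integer $k\geq1$. Since $|h_n''|\le2c^2/(\lambda^*)^3$ on $[\lambda^*,\infty)$, Taylor's formula gives
\[
|h_n'(\lambda^*)|\le k\,|h_n(\lambda^*+1/k)-h_n(\lambda^*)|+C/k .
\]
Hence $h_n'(\lambda^*)\to0$. Now use $S(S+\lambda I)^{-2}=(Q-Q^2)/\lambda$ and $\tau/\lambda^*=c^2/\gamma$. With $Q=Q(\lambda^*)$,
\[
R(\lambda^*)=\tr(\beta Q^2\beta^T)+\frac{c^2}{n\gamma}\tr(Q-Q^2)
=c^2q_n-(\lambda^*)^2h_n'(\lambda^*)+o(1).
\]
The limit is $c^2q(\lambda^*)=c^2\lambda^*m(-\lambda^*)=\tau\gamma\,m(-\lambda^*)$. This proves Theorem~\ref{thm:main}. \qed

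\subsection{Proof of Theorem 3}

Let $s_1\ge\dots\ge s_p$ be the eigenvalues of $S$, with orthonormal eigenvectors $u_j$. Put $\sigma_j=u_j^T\Sigma_xu_j\in[1/M,M]$. The function
\[
\kappa_n(\lambda)=\lambda+\frac1n\sum_j\frac{\sigma_j\lambda}{s_j+\lambda},
\]
extended continuously to zero, is increasing and concave on $[0,\infty)$, and $\kappa_n'=1+V_n$. By the definition of $v$, $v_n(\lambda)\to v(-\lambda)$ for $\lambda>0$. So Lemma~\ref{lem:trace}(b) shows that, almost surely, for all $\lambda>0$,
\begin{equation}\label{eq:kappa}
\kappa_n(\lambda)\to\kappa(\lambda):=\frac1{v(-\lambda)},\qquad
\kappa_n'(\lambda)\to\kappa'(\lambda)=\frac{v'(-\lambda)}{v(-\lambda)^2}.
\end{equation}
Here monotonicity extends the first limit from rational $\lambda$ to all $\lambda$, and concavity gives the second. Averaging \eqref{eq:risk} over $\eta$ gives
\[
\E_\eta R(\lambda)=\frac{c^2}p\tr(\Sigma_xQ^2)+\tau V_n(\lambda).
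\]

\subsubsection{The enhanced envelope estimator}

We have $V_n(\lambda)=\tr\{\Sigma_x(Q-Q^2)\}/(n\lambda)$. Therefore
\[
\E_\eta R(\lambda^*)=\tau\Big\{\frac{\kappa_n(\lambda^*)}{\lambda^*}-1\Big\}
+c^2\Big(\frac1p-\frac1{n\gamma}\Big)\tr(\Sigma_xQ^2).
\]
The last term tends to zero, and \eqref{eq:kappa} gives the stated limit.

\subsubsection{The envelope estimator}

Here $\E_\eta R(0)=c^2\kappa_n(0)/\gamma_n+\tau\{\kappa_n'(0)-1\}$. We compare $X$ with the uncorrelated design $Z$. Let $t_1\ge\dots\ge t_p$ be the eigenvalues of $Z^TZ/n$. Since $ZZ^T/M\preceq XX^T\preceq MZZ^T$, we have $t_j/M\le s_j\le Mt_j$.

Suppose first that $\gamma\ne1$, and put
\[
e_n(\lambda)=\frac1n\sum_{t_j>0}\Big(\frac1{t_j}-\frac1{t_j+\lambda}\Big).
\]
For $s>0$ we have $1/s-s/(s+\lambda)^2\le2\{1/s-1/(s+\lambda)\}$, and the right side decreases in $s$. Hence
\begin{equation}\label{eq:compare}
0\le\kappa_n'(0)-\kappa_n'(\lambda)\le2M^2e_n(M\lambda).
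\end{equation}
If $\gamma>1$, then \eqref{eq:limits} for $Z$ gives $e_n(\lambda)\to1/(\gamma-1)-1/\{\lambda+\gamma q(\lambda)\}$, which vanishes as $\lambda\downarrow0$. If $\gamma<1$, let $\tilde e_n$ be the corresponding function for $Z^T$, to which that case applies. Then $e_n(\lambda)=\tilde e_n(\lambda/\gamma_n)\le\tilde e_n(2\lambda/\gamma)$. In both cases, $\lim_{\lambda\downarrow0}\limsup_ne_n(\lambda)=0$ almost surely.

By \eqref{eq:kappa} and \eqref{eq:compare}, it follows that $\kappa_n'(0)\to\kappa'(0+)<\infty$. The bound $0\le\kappa_n(\lambda)-\kappa_n(0)\le\lambda\kappa_n'(0)$ then gives $\kappa_n(0)\to\kappa(0+)$. These two limits are the assertion.

Finally, let $\gamma=1$, and let $\kappa_n^Z$ denote $\kappa_n$ for the design $Z$. The eigenvalue comparison gives
\[
\kappa_n'(0)\ge\kappa_n'(\lambda)\ge M^{-4}(\kappa_n^Z)'(\lambda).
\]
By \eqref{eq:limits} and concavity, $(\kappa_n^Z)'(\lambda)$ tends to the derivative of $(\lambda+\sqrt{\lambda^2+4\lambda})/2$, which diverges as $\lambda\downarrow0$. Thus $\kappa_n'(0)\to\infty=\kappa'(0+)$. So $\E_\eta R(0)\to+\infty$, which is the value of the stated limit. \qed

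\end{document}
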